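# Continuous-time Distributed Convex Optimization on Infinite Networks: Exact Conditions for Convergence at Almost Every Node

Claude

*Autonomous unpublished manuscript*

**Abstract:** A consensus–subgradient–projection flow is studied on fixed, balanced, connected networks of bounded degree whose nodes form a probability space. These include finite digraphs and infinite lattices with stationary ergodic data. Each node has its own convex cost and closed convex constraint set. The costs are uniformly bounded on bounded sets, and the sets are uniformly bounded with a common point. No spectral gap, independence or constraint qualification is assumed. For a gradient gain $\alpha$ that vanishes and is not integrable, we prove that the states approach the optimal set in mean square, and we determine when they do so at almost every node. All such gains succeed on a network if and only if plain consensus converges at almost every node, which is true of every undirected network. A nonincreasing gain of this kind succeeds on all the networks if and only if $\liminf_{t\to\infty}\alpha(t+1/\alpha(t))/\alpha(t)>0$. Thus $t^{-p}$ succeeds for $0<p\le1$, whereas the square integrable gain $1/(t\ln t)$ can fail at every node of a chain with arbitrarily weak drift. On finite networks, the same condition governs a size-independent bound, in terms of local heterogeneity, on the fraction of nodes that are ever far from optimal after a given time.

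**Keywords:** Convex Optimization; Set Constraint; Infinite Network; Persistence Condition; Pointwise Ergodic Theorem.

## 1. INTRODUCTION

Scalability is a main reason for solving optimization problems in a distributed way. A node reacts only to its neighbors, so the same rule can be installed in a network of any size. It is less clear that the guarantee given to a node survives as the network grows.

For finite networks much is known. Projected subgradient methods with square summable steps were analyzed in Nedić et al. (2010). Liu et al. (2014) studied a continuous-time flow built from a consensus term, a gradient term and a projection term. For an undirected graph, a common compact constraint and strictly convex costs, they showed that the gain need only vanish and have a divergent integral. They called this the persistence condition, and left directed graphs and different constraint sets for later study. Subsequent work covers more general graphs and step sizes (Qiu et al. (2016), Wang et al. (2018)), different sets (Lin et al. (2016)) and unbalanced digraphs (Xie et al. (2018), Mai and Abed (2019), Liang et al. (2025)).

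These analyses rest on a contraction of the disagreement over the whole network. The contraction rate enters the error bounds or the transient time (Duchi et al. (2012), Olshevsky (2022)), and it tends to zero on growing lattices. Fewer results avoid this dependence. Vogels et al. (2022) obtain estimates in expectation for learning with homogeneous data that remain meaningful on infinite graphs. Chen et al. (2024) prove mean square convergence for unconstrained strongly convex problems on graphons, which model dense networks. Convergence of individual nodes of a sparse infinite network has been studied for linear averaging; see Feintuch and Francis (2012) and Elboim et al. (2025). We know of no such result for convex optimization. It does not follow from nonexpansiveness, since nonlinear contractions can violate the pointwise ergodic theorem (Krengel (1987)).

In this paper we prove a pointwise ergodic theorem for the flow of Liu et al. (2014), with nonsmooth costs and different bounded constraint sets, on balanced networks of bounded degree. The persistence condition remains sufficient on every connected undirected network. On directed networks it does not: almost all nodes can be nearly optimal at each late time while every node keeps making large excursions. We characterize the networks on which all persistent gains work, and the nonincreasing persistent gains that work on all networks. Square integrability is neither necessary nor sufficient for the latter property.

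The main step bounds the nonlinear error at each node by a linear average of local heterogeneity. Its proof is a version of the perturbed test function method (Kushner (1984), Evans (1989)). Describing a random network as seen from one node is also standard (Kipnis and Varadhan (1986)). Our counterexample adapts the mechanism by which moving averages and convolution powers with drift diverge (Bellow et al. (1990, 1994)).

The following notation is used. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Functions on a probability space $(\Omega,\mu)$ are assumed measurable. We write $\bar\phi=\int\phi\,d\mu$, $\|\phi\|_2$ for the norm of $L^2(\mu)$ and $\|\phi\|_\infty$ for the supremum of $|\phi|$. The unit mass at $\omega$ is $\delta_\omega$.

## 2. PRELIMINARIES

### 2.1 Networks

A *network* is a probability space $(\Omega,\mu)$ of nodes with a nonnegative kernel $A(\omega,d\omega')$ of weights, whose degrees satisfy $A(\omega,\Omega)\le\bar a$ for some $\bar a>0$. Its Laplacian is

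$$L\phi(\omega)=\int(\phi(\omega)-\phi(\omega'))\,A(\omega,d\omega'). \tag{1}$$

The network is

- *balanced* if $\int L\phi\,d\mu=0$ for all bounded $\phi$;
- *undirected* if the measure $\mu(d\omega)A(\omega,d\omega')$ is symmetric;
- *connected* if $\int_E A(\omega,\Omega\setminus E)\,d\mu>0$ whenever $0<\mu(E)<1$.

A finite digraph with the uniform measure is one example. For another, let the weights $a_{i,j}$ and all node data on $\mathbb Z^d$ form a stationary ergodic random field. Take $\Omega$ to be the space of realizations, $\mu$ their law, $\theta_j$ the shift by $j$, and $A(\omega,\cdot)=\sum_j a_{0,j}(\omega)\delta_{\theta_j\omega}$. Node $i$ of the realization $\omega$ is identified with $\theta_i\omega$. This network is balanced if in-degrees equal out-degrees, and connected if the digraph is almost surely strongly connected. A property of $\mu$-almost every $\omega$ then holds, with probability one, at all lattice nodes simultaneously.

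The operator $Q=I-L/\bar a$ is a Markov kernel. Plain consensus is described by

$$S_t=e^{-tL}=\sum_{k\ge0}e^{-\bar at}\frac{(\bar at)^k}{k!}Q^k .$$

On a balanced network, $Q$ and $S_t$ preserve $\mu$ and are contractions of $L^2(\mu)$.

**Lemma 1.** Let $\phi$ be bounded.

(1) $\|LS_t\phi\|_\infty\le\sqrt{\bar a/t}\,\|\phi\|_\infty$ for $t>0$.

(2) If the network is balanced and connected, then $\|S_t\phi-\bar\phi\|_2\to0$.

**Proof.** Differentiating the series multiplies its $k$-th term by $(k-\bar at)/t$. The Poisson distribution has variance $\bar at$, which gives (1).

On a balanced network,
$$\int\psi L\psi\,d\mu=\tfrac12\iint(\psi(\omega)-\psi(\omega'))^2A(\omega,d\omega')\,d\mu .$$
Connectedness, applied to level sets, shows that the kernel of $L$ in $L^2(\mu)$ consists of the constants. Since $Q$ is a contraction, the range of $L$ is dense in their orthogonal complement. So $\phi-\bar\phi$ is an $L^2$ limit of functions $L\psi$ with $\psi$ bounded, and (2) follows from (1). ∎

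### 2.2 Convex Analysis

For a nonempty closed convex set $\mathcal C\subset\mathbb R^m$, let $P_{\mathcal C}$ be the projection and $|y|_{\mathcal C}=|y-P_{\mathcal C}(y)|$. The projection is nonexpansive, the function $\frac12|y|_{\mathcal C}^2$ is convex with gradient $y-P_{\mathcal C}(y)$, and

$$\langle y-z,\;y-P_{\mathcal C}(y)\rangle\ge|y|_{\mathcal C}^2,\qquad z\in\mathcal C. \tag{2}$$

For a field of states $x(t,\omega)\in\mathbb R^m$, the local disagreement is

$$\Gamma(t,\omega)=\int|x(t,\omega')-x(t,\omega)|^2A(\omega,d\omega').$$

**Lemma 2.** Let $W$ be continuously differentiable and $\lambda$-strongly convex, $\lambda\ge0$. If $x(t,\cdot)$ is bounded and $\dot x=-Lx+u$, then

$$(\partial_t+L)\,W(x)\le\langle\nabla W(x),u\rangle-\tfrac\lambda2\Gamma. \tag{3}$$

**Proof.** Integrate $W(y')-W(y)\ge\langle\nabla W(y),y'-y\rangle+\frac\lambda2|y'-y|^2$ against $A(\omega,d\omega')$, with $y=x(t,\omega)$ and $y'=x(t,\omega')$. Then use the chain rule. ∎

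### 2.3 Comparison and Maximal Inequalities

**Lemma 3.** Let $V(t,\omega)$ and $b(t,\omega)$ be jointly measurable and bounded on bounded time intervals. Let $V$ be locally Lipschitz in $t$, and let $c(t)$ be continuous. Suppose that $(\partial_t+L)V\le-cV+b$ for every $\omega$ and almost every $t\ge t_0$. Then

$$V(t)\le e^{-\int_{t_0}^tc}S_{t-t_0}V(t_0)+\int_{t_0}^te^{-\int_s^tc}S_{t-s}b(s)\,ds .$$

**Proof.** Multiply $V$ and $b$ by $\exp(\bar a(t-t_0)+\int_{t_0}^tc)$ and call the results $U$ and $\tilde b$. Then $U(t)\le U(t_0)+\int_{t_0}^t(\bar aQU+\tilde b)\,ds$. As $Q$ preserves order, this inequality can be substituted into itself. After $k$ substitutions the remainder is $O((\bar a(t-t_0))^k/k!)$, and the resulting series is the stated bound. ∎

**Lemma 4.** There is an absolute constant $C_0$ such that the following hold for bounded $\phi\ge0$.

(1) (Dunford and Schwartz (1958), Section VIII.7) On a balanced network, $\phi^*=\sup_{\ell>0}\ell^{-1}\int_0^\ell S_\tau\phi\,d\tau$ satisfies $\|\phi^*\|_2\le C_0\|\phi\|_2$.

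(2) (Stein (1970), Chapter III) On an undirected network, $\|\sup_{\tau\geq0}S_\tau\phi\|_2\le C_0\|\phi\|_2$.

## 3. PROBLEM STATEMENT

Node $\omega$ holds a cost $f_\omega:\mathbb R^m\to\mathbb R$ and a set $X_\omega\subset\mathbb R^m$. Put

$$F(y)=\int f_\omega(y)\,d\mu,\qquad D(y)=\int|y|^2_{X_\omega}\,d\mu .$$

The set $\mathcal X=\{y:D(y)=0\}$ consists of the points that are feasible for almost every node. The problem is

$$\min F(y)\quad\text{s.t. } y\in\mathcal X . \tag{4}$$

We make the following assumptions.

**A1:** The sets $X_\omega$ are closed and convex, and lie in the closed ball $\mathcal B_0$ of radius $R$ about the origin. The projections $P_{X_\omega}(y)$ are measurable in $\omega$, and $\mathcal X\ne\emptyset$.

**A2:** The costs $f_\omega(y)$ are convex in $y$, measurable in $\omega$, and bounded on bounded sets uniformly in $\omega$.

**A3:** The network is balanced and connected.

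Each node runs

$$\dot x(t,\omega)=-Lx(t,\omega)-\alpha(t)g(t,\omega)+P_{X_\omega}(x(t,\omega))-x(t,\omega), \tag{5}$$

where $g(t,\omega)\in\partial f_\omega(x(t,\omega))$ and the initial states are bounded. The gain $\alpha$ is positive and continuous, and satisfies

**A4:** Persistence condition

$$\lim_{t\to\infty}\alpha(t)=0,\qquad\int_0^\infty\alpha(t)\,dt=\infty . \tag{6}$$

A solution is a jointly measurable field, bounded on bounded time intervals, which for every $\omega$ is absolutely continuous and satisfies (5) for almost every $t$.

There is exactly one solution for each initial field. Indeed, for a bounded forcing $u$, the inclusion $\dot x\in-\alpha\,\partial f_\omega(x)+u$ becomes a forced subgradient flow after a change of time. Its solution is a limit of proximal steps, hence measurable in $\omega$, and the solutions for two forcings differ by at most $\int|u-\tilde u|\,dt$ (Brézis (1973)). The other terms of (5) are Lipschitz in the supremum norm, so Picard iteration applies.

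Let $X^*$ be the optimal set of (4) and $F^*$ the optimal value. Let $\mathcal B$ be the closed ball of radius $R+1$ about the origin. By A2 there is a common bound $G$ on $\mathcal B$ for all $|f_\omega|$ and all their subgradients.

By separability, $\mathcal X\subset X_\omega$ for all $\omega$ outside a null set $N$. The nodes with $Q^k(\omega,N)>0$ for some $k\ge0$ form a null set, to which the other nodes give no weight. We delete it, so that $\mathcal X\subset X_\omega$ for every $\omega$.

Convergence cannot be expected to be uniform over an infinite network, which may contain arbitrarily large atypical regions. The goal is instead

$$\lim_{t\to\infty}|x(t,\omega)|_{X^*}=0\quad\text{for almost every }\omega. \tag{7}$$

If the optimum is unique, (7) says that almost all nodes converge to it. We say that a gain *succeeds* on a network if (7) holds for every $m$, all data satisfying A1–A2 and all bounded initial states.

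## 4. CONVERGENCE ANALYSIS

For $\kappa>0$ and bounded $\phi$, define

$$\rho(t,s)=e^{-\kappa\int_s^t\alpha},\qquad M^\kappa_t\phi=\kappa\int_0^t\alpha(s)\rho(t,s)\,S_{t-s}\phi\,ds. \tag{8}$$

The weights in this average have total mass $1-\rho(t,0)\le 1$. The first theorem reduces the nonlinear problem to these linear averages.

**Theorem 5.** Suppose A3 and A4 hold.

(1) For all data satisfying A1–A2, $\int|x(t,\omega)|^2_{X^*}\,d\mu\to0$.

(2) The gain succeeds if and only if $M_t^\kappa\phi\to\bar\phi$ almost everywhere for every $\kappa>0$ and every bounded $\phi$.

The next theorem identifies the networks on which persistence is enough.

**Theorem 6.** Under A3, the following are equivalent.

(i) Every gain satisfying A4 succeeds.

(ii) Every nonincreasing gain satisfying A4 succeeds.

(iii) $S_t\phi$ converges almost everywhere for every bounded $\phi$.

They hold on every connected undirected network.

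The third theorem identifies the nonincreasing gains that need no information about the network.

**Theorem 7.** Let $\alpha$ be nonincreasing and satisfy A4. It succeeds on every network satisfying A3 if and only if

$$\liminf_{t\to\infty}\frac{\alpha\big(t+1/\alpha(t)\big)}{\alpha(t)}>0. \tag{9}$$

Moreover, if (9) fails, then for any $a\ge0$ and $q,\kappa,\zeta>0$ there is a stationary ergodic sequence $\xi_i\in\{0,1\}$ with the following property. For the costs $\frac\kappa2(y-\xi_i)^2$ on $[0,1]$, the optimum is less than $\zeta$, but the flow

$$\dot x_i=a(x_{i-1}-2x_i+x_{i+1})+q(x_{i+1}-x_i)-\kappa\alpha(t)(x_i-\xi_i)+P_{[0,1]}(x_i)-x_i \tag{10}$$

with initial states in $[0,1]$ has $\limsup_{t\to\infty}x_i(t)=1$ for every $i\in\mathbb Z$.

The gain $(t+1)^{-p}$ satisfies (9) for $0<p\le1$, since the ratio is at least $2^{-p}$. For $1/((t+e)\ln(t+e))$ the ratio is asymptotic to $1/\ln t$, so (9) fails.

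The last theorem expresses the same distinction on finite networks. Define the heterogeneity that remains after averaging for a time $K$:

$$H_K(\omega)=\sup_{y\in\mathcal B}\Big\{\big|S_K[f_\cdot(y)](\omega)-F(y)\big|+\big|S_K[\,|y|^2_{X_\cdot}](\omega)-D(y)\big|\Big\}. \tag{11}$$

It is at most $2G+(2R+1)^2$. The expression in braces is Lipschitz in $y$, uniformly in $\omega$ and $K$. Hence Lemma 1(2), applied on finite nets of $\mathcal B$, gives $\|H_K\|_2\to0$ as $K\to\infty$.

**Theorem 8.** Suppose A1–A4 hold. Assume that the network is undirected, or that $\alpha$ is nonincreasing and satisfies (9). For every $\varepsilon>0$ there is a constant $C$, and for every $K>0$ there is a time $T$, such that

$$\mu\Big\{\omega:\ \sup_{t\ge T}|x(t,\omega)|_{X^*}>\varepsilon\Big\}\le C\|H_K\|_2^2 . \tag{12}$$

Besides $\varepsilon$, and $K$ in the case of $T$, they depend only on $\alpha$, $\bar a$, $R$, $G$, $\|x(0)\|_\infty$ and the functions $F,D$. If the sets coincide and $F$ is $\nu$-strongly convex, the dependence on $F,D$ reduces to dependence on $\nu$.

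Conversely, let $\alpha$ be nonincreasing, satisfy A4 and violate (9). Then no such $C$ and $T$ exist for $\varepsilon=1/2$, even over finite directed rings with scalar quadratic costs and $\nu=1$.

The proofs proceed through global set convergence, consensus analysis and optimal set convergence. The necessity statements are proved last.

### 4.1 Global set convergence

We show that all states enter $\mathcal B$ at a common time, following the first step of Liu et al. (2014). Let $w=\frac12|x|^2_{\mathcal B_0}$. Monotonicity of $\partial f_\omega$ gives
$$\langle g,x-P_{\mathcal B_0}(x)\rangle\ge-G|x|_{\mathcal B_0}.$$
Apply Lemma 2, and (2) with $\mathcal C=\mathcal B_0$ and $z=P_{X_\omega}(x)$. This yields

$$(\partial_t+L)w\le\alpha G|x|_{\mathcal B_0}-|x|^2_{\mathcal B_0}\le-w+\tfrac12G^2\alpha^2 .$$

By Lemma 3,

$$\|w(t)\|_\infty\le e^{-t}\|w(0)\|_\infty+\tfrac12G^2\int_0^te^{-(t-s)}\alpha(s)^2ds\to0 .$$

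Hence $x(t,\omega)\in\mathcal B$ for all $\omega$ and all $t\ge t_1$, where $t_1$ depends only on $\alpha$, $G$ and $\|x(0)\|_\infty$.

### 4.2 Consensus analysis

Without a spectral gap, the states cannot be replaced by their network average. We use only the local disagreement $\Gamma$. It is dissipated at a rate of order one, while the error it causes is multiplied by the vanishing gain.

**Proposition 9.** Suppose A1–A4 hold and let $\eta>0$. There are $\kappa,C_\eta>0$, and for every $K>0$ a time $T$, such that

$$|x(t,\omega)|^2_{X^*}\le4\eta+C_\eta\,M^\kappa_{t-K}H_K(\omega)\qquad\text{for all }t\ge T\text{ and all }\omega. \tag{13}$$

The constants depend only on $\eta$ and the quantities listed in Theorem 8, and $T$ also depends on $K$.

**Proof.** *Step 1: a Lyapunov function.* Let $v$ be the point of least norm in $X^*$. Choose $\lambda\in(0,1)$ with $2\lambda R^2<\eta$, and set

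$$W(y)=\frac{1-\lambda}2|y|^2_{X^*}+\frac\lambda2|y-v|^2,\qquad\pi(y)=(1-\lambda)P_{X^*}(y)+\lambda v .$$

Then $W$ is $\lambda$-strongly convex, $W(y)\ge\frac12|y|_{X^*}^2$, and $W<\eta$ on $X^*$. Also $\nabla W(y)=y-\pi(y)$, where $\pi$ is nonexpansive with values in $X^*$.

We claim that there are $\kappa\in(0,1]$ and $\beta\ge1$ such that

$$\bar h(y):=F(y)-F^*+\beta D(y)\ge\kappa(W(y)-\eta),\qquad y\in\mathcal B. \tag{14}$$

The compact set $\{y\in\mathcal X:W(y)\ge\eta\}$ misses $X^*$, so $F>F^*$ on it. Hence $\psi=F-F^*-\kappa(W-\eta)$ is positive on $\mathcal X$ for small $\kappa$. The compact set $\{y\in\mathcal B:\psi(y)\le0\}$ then misses $\mathcal X$, so $D>0$ on it. A large $\beta$ gives (14).

If the sets coincide and $F$ is $\nu$-strongly convex, then $W=\frac12|y-v|^2$. The optimality condition at $v$ gives $F-F^*\ge\nu W-G\sqrt D$ on $\mathcal B$. In this case we may take $\kappa=\min\{\nu,1\}$ and $\beta=1+G^2/(4\kappa\eta)$.

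*Step 2: dissipation.* Define

$$h_\omega(y)=f_\omega(y)-f_\omega(\pi(y))+\beta|y|^2_{X_\omega},$$

whose mean is $\bar h(y)$. Write $d=|x(t,\omega)|_{X_\omega}$. Since $\pi(x)\in X_\omega$, Lemma 2, (2) and the subgradient inequality give

$$(\partial_t+L)W(x)\le-\alpha\big(f_\omega(x)-f_\omega(\pi(x))\big)-d^2-\tfrac\lambda2\Gamma .$$

At all times with $\alpha(t)\beta\le1/2$, it follows that

$$(\partial_t+L)W(x)\le-\alpha h_\omega(x)-\tfrac12d^2-\tfrac\lambda2\Gamma. \tag{15}$$

*Step 3: replacing $h_\omega$ by its mean.* Put $\tilde h(\omega,y)=h_\omega(y)-\bar h(y)$. Let $\Lambda=\Lambda(R,G,\beta)$ bound both $|\tilde h|$ and its Lipschitz constant in $y\in\mathcal B$. Since $F(\pi(y))=F^*$, definition (11) gives
$$|S_K\tilde h(\cdot,y)|\le(1+\beta)H_K .$$
For $t\ge K$ define

$$\chi(t,\omega,y)=\int_{t-K}^t\alpha(s)\,S_{t-s}[\tilde h(\cdot,y)](\omega)\,ds,\qquad\gamma(t)=\int_{t-K}^t\alpha(s)\,ds .$$

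Both $|\chi|$ and the Lipschitz constant of $\chi$ in $y$ are at most $\Lambda\gamma(t)$. For fixed $y$,

$$(\partial_t+L)\chi=\alpha(t)\tilde h-\alpha(t-K)S_K\tilde h. \tag{16}$$

No derivative of $\alpha$ appears here.

For $t\ge\max\{t_1,K\}$, let $Z(t,\omega)=\chi(t,\omega,x(t,\omega))$. It is locally Lipschitz in $t$, and for almost every $t$,

$$\dot Z\le(\partial_t\chi)(t,\omega,x)+\Lambda\gamma|\dot x|,\qquad|\dot x|\le\sqrt{\bar a\Gamma}+\alpha G+d .$$

Furthermore, with $y=x(t,\omega)$,

$$LZ(t,\omega)-L[\chi(t,\cdot,y)](\omega)=\int\big(\chi(t,\omega',y)-\chi(t,\omega',x(t,\omega'))\big)A(\omega,d\omega')\le\Lambda\gamma\sqrt{\bar a\Gamma}.$$

Together with (16), these bounds give

$$(\partial_t+L)Z\le\alpha\tilde h(\omega,x)+(1+\beta)\alpha(t-K)H_K+\Lambda\gamma\big(2\sqrt{\bar a\Gamma}+d+\alpha G\big). \tag{17}$$

Let $V=W(x)+Z$ and add (15) to (17). The terms involving $h_\omega$ combine to $-\alpha\bar h(x)$. The terms involving $\Gamma$ and $d$ are absorbed by means of

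$$2\Lambda\gamma\sqrt{\bar a\Gamma}\le\tfrac\lambda2\Gamma+\tfrac{2\bar a\Lambda^2}{\lambda}\gamma^2,\qquad\Lambda\gamma d\le\tfrac12d^2+\tfrac12\Lambda^2\gamma^2 .$$

Using (14) and $|Z|\le\Lambda\gamma$, we obtain

$$(\partial_t+L)V\le-\kappa\alpha V+\kappa\alpha\eta+(1+\beta)\alpha(t-K)H_K+C_1\gamma(\gamma+\alpha), \tag{18}$$

where $C_1$ depends only on $\bar a,\lambda,\Lambda$ and $G$.

*Step 4: integration.* Take $t_0\ge\max\{t_1,K\}$ so large that $\alpha\beta\le1/2$ on $[t_0,\infty)$ and $\gamma_0:=\sup_{t\ge t_0}\gamma(t)\le\ln2$. For $t_0\le s\le t$ and $s-K\le r\le s$, we have $\rho(t,s)\le2\rho(t,r)$. Exchanging the order of integration therefore gives

$$\int_{t_0}^t\rho(t,s)\gamma(s)\,ds\le2K\int_0^t\rho(t,r)\alpha(r)\,dr\le\frac{2K}\kappa .$$

The substitution $r=s-K$, together with $\rho(t,r)\le\rho(t-K,r)$, gives

$$\int_{t_0}^t\rho(t,s)\alpha(s-K)S_{t-s}H_K\,ds\le\frac2\kappa M^\kappa_{t-K}H_K .$$

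Apply Lemma 3 to (18), and note that $\|V(t_0)\|_\infty\le(2R+1)^2+\Lambda$. The result is

$$\tfrac12|x|^2_{X^*}\le\eta+\frac{2(1+\beta)}\kappa M^\kappa_{t-K}H_K+\Big(\Lambda+\frac{C_1(2K+1)}\kappa\Big)\gamma_0+\big((2R+1)^2+\Lambda\big)\rho(t,t_0).$$

By A4, we can choose first $t_0$ and then $T$ so that the last two terms sum to at most $\eta$ for $t\ge T$. This is (13) with $C_\eta=4(1+\beta)/\kappa$. ∎

*Remark 10.* This proof uses $\mu$ only through $F$, $D$ and the inclusion $X^*\subset X_\omega$. It therefore applies to almost every single realization of a stationary lattice, with node set $\mathbb Z^d$ and the same $F,D$. The right side of (13) at node $i$ is its value at $\theta_i\omega$. Consequently, the almost everywhere conclusions hold on such lattices for arbitrary bounded initial states, stationary or not.

### 4.3 Optimal set convergence

**Proof of Theorem 5.** Since $S_t$ preserves $\mu$, we have $\int M^\kappa_tH_K\,d\mu\le\|H_K\|_2$. Integrate (13), and let $t\to\infty$, $K\to\infty$ and $\eta\to0$ in this order. This proves (1).

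If the linear averages converge, then (13) gives
$$\limsup_{t\to\infty}|x|^2_{X^*}\le4\eta+C_\eta\|H_K\|_2$$
almost everywhere. Letting $K\to\infty$ and then $\eta\to0$ along sequences proves (7).

Conversely, take $m=1$, $f_\omega(y)=\frac\kappa2(y-\phi(\omega))^2$, a common interval containing $0$ and the range of $\phi$, and $x(0)=0$. The field $M_t^\kappa\phi$ stays in the interval and solves (5). The optimum is $\bar\phi$, so success implies $M^\kappa_t\phi\to\bar\phi$ almost everywhere. ∎

**Proof of (12).** Take $\eta=\varepsilon^2/6$ in Proposition 9. On an undirected network, use $M_t^\kappa H_K\le\sup_\tau S_\tau H_K$. Then (12) follows from Lemma 4(2) and Chebyshev's inequality.

Now let $\alpha$ be nonincreasing and satisfy (9). By continuity, the ratio in (9) has an infimum $c\in(0,1]$ over $t\ge0$. Fix $J>0$ and put $n=\lfloor J/c\rfloor+1$. Given $t>0$, let $s_0\ge0$ be the smallest time with $\int_{s_0}^t\alpha\le J$, and define $s_{j+1}=s_j+1/\alpha(s_j)$.

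The integral of $\alpha$ over each $[s_j,s_{j+1}]$ is at least $c$. Hence $t\le s_n$, and so $\alpha(t)\ge c^n\alpha(s_0)$. The length $\ell=t-s_0$ satisfies $\ell\alpha(t)\le J$. It follows that $\alpha\le Jc^{-n}/\ell$ on $[s_0,t]$. The interval $[0,s_0]$ has weight at most $e^{-\kappa J}$ in (8). Thus, for bounded $\phi\ge0$,

$$M^\kappa_t\phi\le\kappa Jc^{-n}\phi^*+e^{-\kappa J}\|\phi\|_\infty . \tag{19}$$

Choose $J$ with $C_\eta e^{-\kappa J}(2G+(2R+1)^2)\le\eta$. By (13) and (19), the event in (12) implies $C_\eta\kappa Jc^{-n}H_K^*>\eta$. Lemma 4(1) and Chebyshev's inequality complete the proof. ∎

Letting $K\to\infty$ in (12) shows that $\limsup_t|x|_{X^*}\le\varepsilon$ almost everywhere. This proves the sufficiency of (9) in Theorem 7. It also proves statement (i) of Theorem 6 for undirected networks.

**Proof that (iii) implies (i) in Theorem 6.** By Lemma 1(2), the almost everywhere limit of $S_t\phi$ must be $\bar\phi$. The total weight in (8) tends to one. For each fixed $\ell$, the weight of the lags $t-s\le\ell$ is at most $\kappa\int_{t-\ell}^t\alpha$, which tends to zero. Hence $M_t^\kappa\phi\to\bar\phi$ almost everywhere, and Theorem 5 applies. ∎

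### 4.4 Necessity of the conditions

Statement (i) of Theorem 6 clearly implies (ii). The following argument completes the equivalence.

**Proof that (ii) implies (iii).** Suppose (iii) fails. There are then a function $\phi$ with $|\phi|\le1$ and $\bar\phi=0$, and a number $c>0$, such that
$$\mu\{\limsup_{\tau\to\infty}|S_\tau\phi|>c\}\ge c .$$
Take $f_\omega=\frac12(y-\phi(\omega))^2$, $X_\omega=[-1,1]$ and $x(0)=\phi$. The optimum is $0$. For any gain, $x(t)=\rho(t,0)S_t\phi+M^1_t\phi$, with $\kappa=1$. This is an average of the functions $S_r\phi$, $0\le r\le t$, under a probability measure.

We build $\alpha$ in stages, starting from $\alpha=1$ on $[0,1]$. Suppose it is defined on $[0,b]$. By Lemma 1(1),
$$\|S_\tau x(b)-S_\tau\phi\|_\infty\le b\sqrt{\bar a/\tau}.$$
Choose $\tau_1$ so that this is at most $c/4$ for $\tau\ge\tau_1$. Choose $\tau_2>\tau_1$ so that

$$\mu\Big\{\sup_{\tau_1\le\tau\le\tau_2}|S_\tau\phi|>c\Big\}\ge c/2 .$$

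Extend $\alpha$ to $[b,b+\tau_2]$ as a positive, continuous, nonincreasing function with $\int_b^{b+\tau_2}\alpha\le c/8$ and $\alpha(b+\tau_2)\le\alpha(b)/2$. For $0\le\tau\le\tau_2$, variation of constants gives

$$\|x(b+\tau)-S_\tau x(b)\|_\infty\le2\int_b^{b+\tau}\alpha\le c/4 .$$

So, on a set of measure at least $c/2$, we have $|x(t)|>c/2$ for some $t\ge b$. Now keep $\alpha$ constant until its integral has grown by one, and begin the next stage.

The resulting gain is nonincreasing and satisfies A4. The nodes that belong to infinitely many of the above sets have measure at least $c/2$, and they violate (7). ∎

**Proof of necessity in Theorem 7.** Suppose (9) fails. Choose $s_k\to\infty$ such that, with $u_k=1/\alpha(s_k)$ and $b_k=s_k+u_k$,

$$\epsilon_k:=\alpha(b_k)/\alpha(s_k)\to0 .$$

Put

$$\ell_k=(1+\epsilon_k^{-1/4})u_k,\qquad T_k=\epsilon_k^{-1/2}u_k,\qquad I_k=[\max\{0,b_k-\ell_k\},\,b_k].$$

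Then $T_k\to\infty$ and $\ell_k/T_k\to0$. Since $\alpha$ is nonincreasing,

$$\int_{I_k}\alpha\ge\min\Big\{\epsilon_k^{-1/4},\int_0^{s_k}\alpha\Big\}\to\infty,\qquad\int_{b_k}^{b_k+T_k}\alpha\le\epsilon_k^{1/2}\to0 .$$

Consequently, uniformly for $t\in[b_k,b_k+T_k]$, the weight of $I_k$ in (8) satisfies

$$\rho(t,b_k)\big(1-e^{-\kappa\int_{I_k}\alpha}\big)\to1 . \tag{20}$$

Thus during a long period each state reflects only a short window of the past. We use the drift to carry that window across the costs.

Let $\Omega$ be the group of 2-adic integers with its Haar measure, and let

$$A(\omega,\cdot)=(a+q)\delta_{\omega+1}+a\,\delta_{\omega-1}.$$

The map $\omega\mapsto\omega+1$ preserves $\mu$ and is ergodic, so A3 holds. Each orbit is a copy of the chain in (10). We have $S_r\phi(\omega)=\mathbb E\,\phi(\omega+N_r)$, where $N_r$ is a random walk with mean $qr$ and variance $(2a+q)r$.

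For large $k$, let $p_k$ be the power of two in $(qT_k/2,\,qT_k]$, let $w_k=T_k^{3/4}$, and define

$$E_k=\{\omega:\ \omega\bmod p_k\in[0,\;q\ell_k+2w_k+1]\}.$$

Then $\mu(E_k)\le(q\ell_k+2w_k+2)/p_k\to0$. Pass to a subsequence with $\sum_k\mu(E_k)<\zeta$. Let $\xi$ be the indicator of $\bigcup_kE_k$, and put $\xi_i=\xi(\omega+i)$. This sequence is stationary and ergodic, and the optimum is $\bar\xi<\zeta$. The solution of (10) stays in $[0,1]$ and is at least $M_t^\kappa\xi$. It equals $M_t^\kappa\xi$ when $x(0)=0$.

Fix any $\omega$. Choose an integer $j\in[0,p_k)$ with $\omega+j\equiv\lceil w_k\rceil\pmod{p_k}$, and set $t=b_k+j/q\le b_k+T_k$. For $s\in I_k$, the lag $r=t-s$ satisfies $qr\in[j,\,j+q\ell_k]$. If $|N_r-qr|\le w_k$, then
$$\lceil w_k\rceil+N_r-j\in[0,\;q\ell_k+2w_k+1],$$
and so $\omega+N_r\in E_k$. Chebyshev's inequality gives

$$S_{t-s}\mathbf 1_{E_k}(\omega)\ge1-\frac{(2a+q)(T_k+\ell_k)}{T_k^{3/2}}\to1,\qquad s\in I_k .$$

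Combining this with (20), we find

$$\inf_\omega\ \sup_{b_k\le t\le b_k+T_k}M^\kappa_t\mathbf 1_{E_k}(\omega)\to1 . \tag{21}$$

Since $\xi\ge\mathbf 1_{E_k}$ and $b_k\to\infty$, every node has upper limit $1$. ∎

**Proof of the converse in Theorem 8.** Take $a=0$ and $q=\kappa=1$ in the preceding construction. Replace $\Omega$ by the ring $\mathbb Z/p_k\mathbb Z$, and take $\xi=\mathbf 1_{E_k}$ and $x(0)=0$. The quantities $\bar a$, $R$, $G$ and $\nu=1$ do not depend on $k$. The optimum $\mu(E_k)$ tends to zero and (21) still holds. For any fixed $T$, the left side of (12) with $\varepsilon=1/2$ therefore equals one for large $k$.

On the other hand, $f_\omega(y)=\frac12y^2+(\frac12-y)\xi(\omega)$, so $H_K\le\frac52|S_K\xi-\bar\xi|$. Hence $\|H_K\|_2\le\frac52\mu(E_k)^{1/2}\to0$, and (12) is impossible. ∎

## 5. APPLICATION TO BUILDING TEMPERATURE REGULATION

Liu et al. (2014) apply their flow to four thermal zones, with heat exchange supplying the consensus term. We consider a very long row of zones, idealized as $\mathbb Z$, and add a steady draught. The conclusions below follow from the theorems; no simulation is used.

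After division by the heat capacity, the temperatures obey

$$\dot x_i=a(x_{i-1}-2x_i+x_{i+1})+q(x_{i+1}-x_i)+u_i ,$$

where $a>0$ describes mixing and $q\ge0$ the draught. Zone $i$ has a set-point $r_i$, the cost $(y-r_i)^2$ and a comfort interval $X_i=[l_i,h_i]$. It applies

$$u_i=-2\alpha(t)(x_i-r_i)+P_{X_i}(x_i)-x_i .$$

Assume that $(r_i,l_i,h_i)$ is bounded, stationary and ergodic, and that the intervals share a point. Neighboring zones may be strongly correlated. The optimum $x^*$ is the projection of $\mathbb E r_0$ onto $[\operatorname{ess\,sup}l_0,\ \operatorname{ess\,inf}h_0]$.

If $q=0$, Theorem 6 shows that with probability one every zone converges to $x^*$, for any persistent gain. If $q>0$, Theorem 7 gives the same conclusion for $\alpha=(t+1)^{-0.8}$. For example, let the set-points $25$, $25.5$, $26$ and $26.5\,^\circ$C be equally frequent, with the common interval $[23,28]$. Every zone then tends to $25.75\,^\circ$C. If any positive fraction of the zones lowers its ceiling to $25.5\,^\circ$C, every zone tends to $25.5\,^\circ$C.

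Now take $\alpha=1/((t+e)\ln(t+e))$, which meets the classical stochastic approximation conditions, and any $q>0$. By Theorem 7 there is a stationary ergodic arrangement in which more than 99% of the zones ask for $23\,^\circ$C and the others for $28\,^\circ$C, with the following behavior. The optimum is below $23.05\,^\circ$C, and the mean square error tends to zero by Theorem 5. Yet every zone, started in $[23,28]$, returns arbitrarily close to $28\,^\circ$C at arbitrarily late times.

## 6. CONCLUSION

We have determined when the consensus–subgradient–projection flow approaches the optimal set at almost every node of a fixed, balanced, connected network of bounded degree, under the boundedness assumptions A1–A2. Persistence suffices exactly on the networks where plain consensus converges almost everywhere, and these include all undirected ones. A nonincreasing persistent gain succeeds on all the networks exactly when it satisfies (9). The same condition decides whether the size-independent bound (12) holds on finite digraphs.

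When the optimum is not unique, we have proved convergence to the optimal set but not to a single point. Unbounded random data, time-varying weights and an explicit counterpart of (9) for nonmonotone gains are not treated here.

## REFERENCES

Bellow, A., Jones, R., and Rosenblatt, J. (1990). Convergence for moving averages. *Ergodic Theory and Dynamical Systems*, 10(1), 43–62.

Bellow, A., Jones, R., and Rosenblatt, J. (1994). Almost everywhere convergence of convolution powers. *Ergodic Theory and Dynamical Systems*, 14(3), 415–432.

Brézis, H. (1973). *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. North-Holland.

Chen, Y., Li, T., and Zong, X. (2024). Graphon particle systems, Part II: Dynamics of distributed stochastic continuum optimization. Preprint.

Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 592–606.

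Dunford, N. and Schwartz, J.T. (1958). *Linear Operators, Part I*. Interscience.

Elboim, D., Peres, Y., and Peretz, R. (2025). The edge-averaging process on graphs with random initial opinions. *Proceedings of the National Academy of Sciences*, 122.

Evans, L.C. (1989). The perturbed test function method for viscosity solutions of nonlinear PDE. *Proceedings of the Royal Society of Edinburgh A*, 111, 359–375.

Feintuch, A. and Francis, B. (2012). Infinite chains of kinematic points. *Automatica*, 48(5), 901–908.

Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104, 1–19.

Krengel, U. (1987). An example concerning the nonlinear pointwise ergodic theorem. *Israel Journal of Mathematics*, 58, 193–197.

Kushner, H.J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

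Liang, L., Song, Y., and Yuan, K. (2025). Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

Lin, P., Ren, W., and Song, Y. (2016). Distributed multi-agent optimization subject to nonidentical constraints and communication delays. *Automatica*, 65, 120–131.

Liu, S., Qiu, Z., and Xie, L. (2014). Continuous-time distributed convex optimization with set constraints. In *Preprints of the 19th IFAC World Congress*, Cape Town.

Mai, V.S. and Abed, E.H. (2019). Distributed optimization over directed graphs with row stochasticity and constraint regularity. *Automatica*, 102, 94–104.

Nedić, A., Ozdaglar, A., and Parrilo, P.A. (2010). Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55(4), 922–938.

Olshevsky, A. (2022). Asymptotic network independence and step-size for a distributed subgradient method. *Journal of Machine Learning Research*, 23.

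Qiu, Z., Liu, S., and Xie, L. (2016). Distributed constrained optimal consensus of multi-agent systems. *Automatica*, 68, 209–215.

Stein, E.M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Vogels, T., Hendrikx, H., and Jaggi, M. (2022). Beyond spectral gap: The role of the topology in decentralized learning. In *Advances in Neural Information Processing Systems*, 35.

Wang, P., Lin, P., Ren, W., and Song, Y. (2018). Distributed subgradient-based multiagent optimization with more general step sizes. *IEEE Transactions on Automatic Control*, 63(7), 2295–2302.

Xie, P., You, K., Tempo, R., Song, S., and Wu, C. (2018). Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs. *IEEE Transactions on Automatic Control*, 63(12), 4331–4337.
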